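# A Decomposition Algorithm of Asymptotically Optimal Cost for Tame Convex Minimization with Errors

Claude

*Autonomous unpublished manuscript*

A convex function $f$ on $R^n$ is given by an oracle that returns approximate values and subgradients with a tolerance chosen by the user. We assume that $f$ is tame (for example, semialgebraic or subanalytic) and that its solution set is nonempty and lies inside a known cube. Let $F$ be the smallest face containing $0$ of the subdifferential at a minimizer, and let $m=\dim F$. For small $\varepsilon$, a deterministic algorithm reaches accuracy $O(\varepsilon)$ with $m+1$ calls of tolerance $\varepsilon$, and with none if $m=0$. Its other $O(\log^2(1/\varepsilon))$ calls have a much larger tolerance. If tolerance $\delta$ costs $\delta^{-\gamma}$, an $\varepsilon$-minimizer can be found at oracle cost at most $(\kappa_\gamma(F)+o(1))\varepsilon^{-\gamma}$. The constant vanishes exactly when $m=0$ and is explicit when $F$ is a simplex. No deterministic algorithm improves it on all tame functions near $f$ with the same face. The same holds for the count $m+1$ when $F$ is a polytope of positive dimension.

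## 1. Introduction

We study the problem

$$
\bar f=\min\{f(x)\mid x\in R^n\}, \tag{1.1}
$$

where $f:R^n\to R$ is convex and can be evaluated only approximately. A *call at $x$ with tolerance $\delta>0$* returns an affine function $\ell$ such that

$$
\ell\le f\ \text{ on } R^n,\qquad \ell(x)\ge f(x)-\delta . \tag{1.2}
$$

Any answer satisfying (1.2) is allowed, and all guarantees below hold for every sequence of such answers. The standard example is the Lagrangian dual function

$$
f(x)=\max_{\xi\in\Xi}\{q(\xi)+\langle x,h(\xi)\rangle\}, \tag{1.3}
$$

for which a call consists in solving the inner problem to within $\delta$.

The $\mathcal{VU}$-theory of Lemaréchal, Oustry and Sagastizábal [1] separates a subspace $\mathcal V$, which carries the kink of $f$ at a minimizer, from its complement $\mathcal U$. Mifflin and Sagastizábal [2] turned it into an algorithm. Lu, Pang, Shen and Liang [3] adapted that algorithm to the oracle (1.2) because accurate evaluations are expensive. They reduce the tolerance geometrically and study cluster points. Their motivation raises a quantitative question: how much accuracy does one have to buy?

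Inexact bundle methods [4, 5], methods with on-demand accuracy [6], and the general reduction in [7] bound the final error in terms of the tolerances. These bounds do not determine how many accurate calls are necessary. Prices that depend on precision were studied by Brent [8] for smooth equations in one variable and by Plaskota [9] for linear problems. In convex optimization, the closest works are those of Van Dessel and Glineur [10], who optimize the tolerances of a given method, and of Paing and Jacot [11], who study gradient methods when accuracy is costly. We know of no earlier result that identifies the leading constant of the cost, over all deterministic algorithms, for nonsmooth minimization in several variables.

We answer the question under the following assumption.

**Standing assumption.** The solution set of (1.1) is nonempty and lies in the interior of a known cube $B$ with sides parallel to the axes. The restriction of $f$ to $B$ is definable in a polynomially bounded o-minimal structure on the real field [12]. We call such a convex function *tame*.

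The definability condition holds for semialgebraic and subanalytic functions. These include finite maxima of real-analytic functions, and (1.3) with analytic $q,h$ and compact subanalytic $\Xi$. We assume no $\mathcal U$-Hessian, primal track, strict complementarity, or uniqueness of the minimizer.

Let $F$ be the smallest face of the subdifferential at a minimizer that contains $0$, and let $m=\dim F$. We prove three statements.

1. Accuracy $O(\varepsilon)$ is reached with $m+1$ calls of tolerance $\varepsilon$ and $O(\log^2(1/\varepsilon))$ much coarser calls. If $m=0$, the coarse calls suffice (Theorem 3.7).
2. If a call costs $\delta^{-\gamma}$, with $\gamma>0$, a single algorithm finds an $\varepsilon$-minimizer of every tame $f$ at cost at most $(\kappa_\gamma(F)+o(1))\varepsilon^{-\gamma}$ (Theorem 3.8). If $F$ is a simplex in which $0$ has barycentric coordinates $\alpha_0,\dots,\alpha_m$, then
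$$
\kappa_\gamma(F)=\Big(\sum_{i=0}^m[\alpha_i(1-\alpha_i)]^{\gamma/(1+\gamma)}\Big)^{1+\gamma}. \tag{1.4}
$$
3. No deterministic algorithm has a smaller constant on all tame functions with face $F$ in a uniform neighborhood of $f$. If $F$ is a polytope and $m\ge1$, the count $m+1$ is optimal in the same sense (Theorem 3.9).

Thus the $n-m$ directions orthogonal to $F$ contribute nothing to the leading cost, however degenerate $f$ is along them. For a smooth function with a positive definite Hessian, this is the familiar gain from finite differences. The main work is to obtain it for every tame function.

The results are asymptotic for fixed $f$, and they count oracle cost only. The threshold on $\varepsilon$ depends on $f$, and the algorithms give no certificate of optimality.

Section 2 treats a conceptual problem, locating the apex of a cone. Section 3 reduces (1.1) to that problem using coarse calls only, and then proves the three statements. Section 4 gives examples.

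## 2. A Conceptual Problem on the $\mathcal V$-Space

### 2.1. The Critical Face and Its Properties

Write $\sigma_G(y)=\max_{g\in G}\langle g,y\rangle$, and fix a minimizer $\bar x$.

*Definition 2.1.* Set

$$
\mathcal V=\{g\mid \pm\tau g\in\partial f(\bar x)\text{ for some }\tau>0\},\qquad F=\mathcal V\cap\partial f(\bar x),\qquad m=\dim\mathcal V .
$$

We call $F$ the *critical face* and denote by $P$ the orthogonal projection onto $\mathcal V$.

If $0\in\operatorname{ri}\partial f(\bar x)$, this is the space $\mathcal V$ of [1]. Otherwise it is smaller. In particular, $m=0$ exactly when $0$ is an extreme point of $\partial f(\bar x)$.

**Lemma 2.2.** *The set $F$ is a neighborhood of $0$ in $\mathcal V$ and is the smallest face of $\partial f(\bar x)$ containing $0$. It does not depend on $\bar x$. For some $c>0$,*

$$
f(x)-\bar f\ \ge\ \sigma_F(x-\bar x)\ \ge\ c\|P(x-\bar x)\|\qquad(x\in R^n). \tag{2.1}
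$$

*Proof.* The set $\mathcal V$ is the largest subspace in the convex cone generated by $\partial f(\bar x)$, so it is a face of that cone. Hence $F$ is a face of $\partial f(\bar x)$. It contains small positive and negative multiples of a basis of $\mathcal V$, so $0\in\operatorname{ri}F$. This gives the first assertion and (2.1).

By (2.1), $P$ is constant on the solution set. Hence $F\subset\partial f(x')$ for every minimizer $x'$, and $F$ lies in the critical face at $x'$. Equality follows by symmetry. □

### 2.2. The Cone Problem and Its Cost

Let $m\ge1$, and let $G\subset R^m$ be compact and convex with $0$ in its interior. For $\theta=(z,b)\in R^m\times R$ put

$$
\varphi_\theta(y)=b+\sigma_G(y-z).
$$

For a constant $C_G$,

$$
\sup_y|\varphi_\theta(y)-\varphi_{\theta'}(y)|\le C_G\|\theta-\theta'\|. \tag{2.2}
$$

A *strategy* chooses each query point and tolerance deterministically from the earlier answers, until it stops and returns a point. The *cost* of a run is the sum of $\delta^{-\gamma}$ over its calls.

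*Definition 2.3.* Consider the strategies that know $G$ and that, on every $\varphi_\theta$ with $\|\theta\|\le R$, always stop at a point $y$ with $\sigma_G(y-z)\le1$. Let $\kappa_\gamma(G,R)$ be the infimum of their worst-case costs, and set

$$
\kappa_\gamma(G)=\sup_{R>0}\kappa_\gamma(G,R).
$$

This number is invariant under linear isomorphisms. Hence $\kappa_\gamma(F)$ is defined by regarding $F$ as a body in $\mathcal V$. We put $\kappa_\gamma(\{0\})=0$.

We shall also meet functions that are only nearly conical. Call a convex $\varphi:R^m\to R$ a *$D$-approximation of $(G,\theta)$* if

$$
\|z\|\le\sqrt D,\qquad \varphi\ge\varphi_\theta\ \text{ on }R^m,\qquad \varphi(y)\le\varphi_\theta(y)+1/D\ \text{ for }\|y-z\|\le D^2. \tag{2.3}
$$

In the next two lemmas, $\delta$ is fixed and $D\to\infty$. The estimates are uniform over all $G$ lying between two fixed balls about $0$, of radii $r_0$ and $r_1$.

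**Lemma 2.4.** *Let $\varphi$ satisfy (2.3). Let $\ell$, with slope $g$, answer a call of tolerance $\delta$ at $Dd$, where $\|d\|=1$. Then*

$$
b-\delta-o(1)\le\ell(z)\le b+o(1),\qquad \operatorname{dist}(g,G)=o(1),\qquad \langle g,d\rangle\ge\sigma_G(d)-o(1).
$$

*Proof.* First, $\ell(z)\le\varphi(z)\le b+1/D$. Put $y=Dd$, $T=D/2$ and $y'=z+T(y-z)$. Since $\|y'-z\|\le D^2$,

$$
b+\sigma_G(y-z)-\delta\le\ell(y)=\Big(1-\frac1T\Big)\ell(z)+\frac{\ell(y')}T\le\Big(1-\frac1T\Big)\ell(z)+\frac{b+1/D}T+\sigma_G(y-z).
$$

This gives the lower bound on $\ell(z)$.

Next, apply $\ell\le\varphi$ on the sphere of radius $D^2$ about $z$. We obtain $\langle g,u\rangle\le\sigma_G(u)+O(D^{-2})$ for all unit vectors $u$, which is the second assertion.

Finally, $\langle g,y-z\rangle\ge\sigma_G(y-z)-\delta-1/D$. Divide by $D$ to get the third. □

Every such cut therefore passes close to the apex, so it is natural to intersect $m+1$ of them. Charisopoulos and Davis [13] use a related construction at sharp minima, with exact data and a known optimal value.

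*Algorithm 2.5* ($\mathcal V$-step with tolerance $\delta$).

*Step 0.* Call at $Dd_0$ for any unit vector $d_0$. Let $\ell_0$ be the answer and $g_0$ its slope.

*Step 1.* For $j=1,\dots,m$, choose a unit vector $d_j$ orthogonal to $g_i-g_0$ for all $i<j$, with $\langle g_0,d_j\rangle\le0$. Call at $Dd_j$ to obtain $\ell_j$ and $g_j$.

*Step 2.* Return the solution $\hat y$ of $\ell_0(y)=\dots=\ell_m(y)$ and the common value $\hat b$.

**Lemma 2.6.** *Under (2.3) and for large $D$, we have $\|\hat y-z\|+|\hat b-b|\le C\delta$, where $C$ depends only on $m,r_0,r_1$.*

*Proof.* By Lemma 2.4, $\langle g_j-g_0,d_j\rangle\ge r_0/2$. The matrix with rows $g_j-g_0$ thus has bounded entries and a determinant of modulus at least $(r_0/2)^m$. Its inverse is bounded. The claim follows from

$$
|\langle g_j-g_0,\hat y-z\rangle|=|\ell_0(z)-\ell_j(z)|\le2\delta,\qquad \hat b=\ell_0(z)+\langle g_0,\hat y-z\rangle. \qquad\square
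$$

**Theorem 2.7.** *For $m\ge1$ we have $0<\kappa_\gamma(G)<\infty$. If $G$ is a simplex with vertices $g_0,\dots,g_m$, and $\alpha_0,\dots,\alpha_m$ are the barycentric coordinates of $0$, then $\kappa_\gamma(G)$ is given by (1.4).*

*Proof.* For $\|\theta\|\le R$ and $D\ge R^2$, the function $\varphi_\theta$ itself satisfies (2.3). Lemma 2.6, with a small $\delta$ independent of $R$, gives finiteness.

For positivity, take two cones whose sets of $1$-minimizers are disjoint. By (2.2) they differ by at most a constant $C_1$. A supporting affine function of the first, lowered by $C_1$, answers any call of tolerance at least $2C_1$ for both. Some run must therefore contain a call of smaller tolerance.

Now let $G$ be a simplex. By Hölder's inequality, (1.4) is the value of

$$
\min\Big\{\sum_i\delta_i^{-\gamma}\ \Big|\ \sum_i\alpha_i(1-\alpha_i)\delta_i\le1,\ \delta_i>0\Big\}. \tag{2.4}
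$$

The minimum is attained with $\delta_i$ proportional to $[\alpha_i(1-\alpha_i)]^{-1/(1+\gamma)}$.

*Upper bound.* Choose unit vectors $d_i$ exposing the vertices $g_i$, and call at $Dd_i$ with tolerance $\delta_i$. Return the point $y$ at which the numbers $\ell_i(y)+(1-\alpha_i)\delta_i$ coincide.

By Lemma 2.4 the slopes are $g_i+o(1)$. Hence $y-z=O(1)$ and

$$
\ell_i(y)=b-\omega_i+\langle g_i,y-z\rangle+o(1),\qquad 0\le\omega_i\le\delta_i .
$$

Equate the $i$th of the coinciding numbers with their $\alpha$-average, and use $\sum_j\alpha_jg_j=0$. This gives

$$
\langle g_i,y-z\rangle=\sum_j\alpha_j(1-\alpha_j)\delta_j+\Big[\omega_i-\sum_j\alpha_j\omega_j-(1-\alpha_i)\delta_i\Big]+o(1).
$$

The bracket is nonpositive. So every strictly feasible point of (2.4) gives a valid strategy when $D$ is large.

*Lower bound.* The cones are exactly the functions $\max_i(\langle g_i,y\rangle-\omega_i)$ with $\omega\in R^{m+1}$. Such a function has minimum $-\sum_j\alpha_j\omega_j$. Fix $T>\max_i1/(\alpha_i(1-\alpha_i))$, and take $R$ so large that all $\omega\in[0,T]^{m+1}$ are allowed.

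Answer a call $(y,\delta)$ by $\langle g_i,\cdot\rangle-\delta$, where $i$ maximizes $\langle g_i,y\rangle$. This is valid for $\omega=0$, so the strategy stops. Let $\delta_i$ be the minimum of $T$ and the tolerances of the calls answered with index $i$. The whole run is then valid for every $\omega\in\prod_i[0,\delta_i]$.

Taking $\omega_i=0$ and $\omega_j=\delta_j$ for $j\ne i$, we see that the output $y$ satisfies

$$
\langle g_i,y\rangle+\sum_{j\ne i}\alpha_j\delta_j\le1 .
$$

The $\alpha$-average of these inequalities is the constraint in (2.4). In particular, every $\delta_i$ is less than $T$ and so is the tolerance of an actual call. The cost is therefore at least $\sum_i\delta_i^{-\gamma}$. □

## 3. Decomposition Algorithm with Few Accurate Calls

We fix coordinates one at a time. If the width of the level sets in some coordinate grows more slowly than the level, we measure these sets far above the noise and extrapolate to a level below $\varepsilon$. We shall prove that a cone remains when no such coordinate is left.

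The difficulty is that each slice depends on $\varepsilon$ and on earlier oracle errors. The scales below are chosen so that its level sets nevertheless obey a power law.

### 3.1. Scales and Power Laws

Let $L=\log(1/\varepsilon)$ and $1/\log L\le\beta\le\beta_0$. Put

$$
\Lambda_j=\varepsilon^{-\beta^j},\qquad t_j=\frac{\varepsilon}{\Lambda_{2j}},\qquad \hat s_j=\exp\big(-(\log L)^{1/(j+1)}\big),\qquad \Delta=\varepsilon\Lambda_{2n+2}. \tag{3.1}
$$

A call of tolerance $\Delta$ is called *coarse*.

The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend on $f$ and $B$. They do not depend on $\varepsilon$, $\beta$ or the oracle's answers. All statements are made for $\varepsilon<\varepsilon_0$, and we decrease $\beta_0$ and $\varepsilon_0$ finitely many times. In particular, for any given $c$ and $C$ we may assume

$$
(L\Lambda_{j+1})^C\le\Lambda_j^{\,c}\qquad(0\le j\le2n+2). \tag{3.2}
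$$

We use three facts about polynomially bounded o-minimal structures.

- A definable function admits a $C^1$ cell decomposition compatible with its sign [12].
- A positive definable function of $\rho>0$ is asymptotic to $c\rho^a$ as $\rho\downarrow0$, for some $c>0$ and real $a$ [12].
- The preparation theorem of van den Dries and Speissegger [14] holds. For definable $H:R^d\times R\to R$, there is a finite cover by definable sets, on each of which $y\ne\vartheta(x)$ and
$$
H(x,y)=A(x)\,|y-\vartheta(x)|^a\,U(x,y),\qquad \tfrac12<U<\tfrac32. \tag{3.3}
$$
Here $A$, $\vartheta$, $U$ and the power function with exponent $a$ are definable.

Fix $0\le k\le n$. Call $(s,t)=(s_1,\dots,s_k,t_1,\dots,t_k)$ *admissible* if the $t_j$ are as in (3.1) and $\hat s_j/2\le s_j\le2\hat s_j$. The $k$th *window* is

$$
\Omega_k=[\varepsilon\Lambda_{2k+1}^{-2},\ \varepsilon\Lambda_{2k+1}^{2}].
$$

For admissible $(s,t)$ and $\rho\in\Omega_k$, a fixed monomial $M=s^pt^q\rho^a$ with real exponents satisfies

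$$
\log M=-\Big(a+\sum_jq_j\Big)L-\sum_jq_j\beta^{2j}L+a\log\frac\rho\varepsilon-\sum_jp_j(\log L)^{1/(j+1)}+O(1), \tag{3.4}
$$

where $|\log(\rho/\varepsilon)|\le2\beta^{2k+1}L$. This has two consequences.

**(M1)** If $(q,a)\ne0$, the first nonzero number among $a+\sum_jq_j,\ q_1,\dots,q_k$ gives the dominant term. Hence either $M\le\Lambda_{2k}^{-c}$ on all of $\Omega_k$, or $M\ge\Lambda_{2k}^{c}$ on all of $\Omega_k$.

**(M2)** If $(q,a)=0$, then $M=L^{o(1)}$. If moreover $p\ne0$, then $|\log M|\to\infty$.

Thus every nonconstant monomial tends uniformly to $0$ or to $\infty$.

**Lemma 3.1.** *Let $H(s,t,\rho)$ be a fixed definable function, and let $(s,t)$ be admissible. Regard $H$ as a function of $\rho\in\Omega_k$. The following hold, with constants depending on $H$.*

(i) *$H$ is $C^1$. Either it vanishes identically, or it has constant sign and $|H|\asymp M$ for one definable monomial $M$ from a finite list depending only on $H$. The exponent of $\rho$ in $M$ is called the exponent of $H$.*

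(ii) *If $|H|\le C$ on $\Omega_k$, then its oscillation there is $O(\Lambda_{2k}^{-c})$.*

(iii) *If $H$ has exponent $a$, then $H(r)=H(\rho)(r/\rho)^a\,(1+O(\Lambda_{2k}^{-c}))$ for $r,\rho\in\Omega_k$.*

*Proof.* (i) Consider a definable function of an initial segment of the variables $s_1,\dots,s_k,t_1,\dots,t_k,\rho$. We claim that, at each admissible point, it is zero or comparable in modulus to a monomial from a finite list.

With no variables this is trivial. For the induction step, apply (3.3) to the last variable $y$. The claim holds for $A$ and $\vartheta$. If $\vartheta(x)\ne0$, then $y/|\vartheta(x)|$ is comparable to a nonconstant monomial. So $|y-\vartheta(x)|$ is comparable to $y$ or to $|\vartheta(x)|$, and the claim follows.

Now take a $C^1$ cell decomposition for $H$ compatible with its sign. The cell boundaries in the variable $\rho$ are definable functions of $(s,t)$. By the claim and (M1), none of them lies in $\Omega_k$. Hence $H$ is $C^1$ and of constant sign on $\Omega_k$. The ratio of two distinct monomials of the list tends to $0$ or $\infty$, so by connectedness one monomial serves throughout $\Omega_k$.

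(ii) Apply (i) to $\rho\,\partial H/\partial\rho$, extended by zero where it is undefined. Suppose that it is nonzero, with monomial $M$. Since it has constant sign and $H$ is bounded,

$$
\int_{\Omega_k}M\,\frac{d\rho}\rho=O(1).
$$

The logarithmic length of $\Omega_k$ lies between $\sqrt L$ and $L$. So (M1) and (M2) leave only the case $M\le\Lambda_{2k}^{-c}$. The oscillation is then $O(L\Lambda_{2k}^{-c})$, and (3.2) absorbs the factor $L$.

(iii) Apply (ii) to $H/M$. □

### 3.2. The Slicing Subroutine with Coarse Data

A *slice* is a subset $X$ of $B$ obtained by fixing some coordinates. The other coordinates are *free*. For $\rho\ge0$ and a free coordinate $i$, put

$$
S(\rho)=\{x\in X\mid f(x)\le\min\nolimits_Xf+\rho\},\qquad e^-(\rho)=\min_{S(\rho)}x_i,\qquad e^+(\rho)=\max_{S(\rho)}x_i .
$$

The functions $e^+$, $-e^-$ and the *width* $w=e^+-e^-$ are concave and nondecreasing.

Suppose that $\min_Xf\le\bar f+\varepsilon$ and $\rho\le\varepsilon\Lambda_1^2$. Then $S(\rho)$ stays a fixed distance away from the boundary of $B$. Since $f$ is Lipschitz near $B$, it follows that $w(\rho)\ge c\rho$.

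The next lemma is the classical center-of-gravity method [15], run with errors.

**Lemma 3.2.** (i) *For a box $X'\subset B$, $O(L)$ coarse calls produce a number $\mu$ and a point $x\in X'$ with $|\mu-\min_{X'}f|\le\Delta$ and $f(x)\le\min_{X'}f+2\Delta$.*

(ii) *If $\min_Xf\le\bar f+\varepsilon$ and $4\Delta\le\rho\le\varepsilon\Lambda_1^2$, then $O(L^2)$ coarse calls produce numbers*

$$
\tilde e^\pm(\rho)=e^\pm(\rho)+O(\Delta/\rho)\,w(\rho).
$$

*Proof.* (i) Start with $X'$. At step $j$, call at the centroid $x_j$ of the remaining set and discard the points where $\ell_j>\ell_j(x_j)$. Let $\mu=\min_j\ell_j(x_j)$, and let $x$ be the corresponding $x_j$. Then $f(x)\le\mu+\Delta$, so it suffices to show $\mu\le\min_{X'}f+\Delta$.

If some $\ell_j$ is constant on $X'$, this holds and we stop. Otherwise, by Grünbaum's theorem [16], each cut retains at most the fraction $1-1/\mathrm e$ of the volume. Let $x'$ minimize $f$ on $X'$. After $O(L)$ steps, some point $y$ of $x'+\varepsilon^2(X'-x')$ has been discarded. Thus $\mu<f(y)\le f(x')+C\varepsilon^2\le f(x')+\Delta$.

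(ii) Let $\mu$ and $\mu(e)$ be the estimates from (i) for $X$ and for $X\cap\{x_i\ge e\}$. If $\mu(e)\le\mu+\rho$, then $e\le e^+(\rho+2\Delta)$. Otherwise $e>e^+(\rho-2\Delta)$.

So $O(L)$ bisection steps give a number within $\varepsilon^2$ of the interval $[e^+(\rho-2\Delta),e^+(\rho+2\Delta)]$. By concavity, this interval has length $O(\Delta/\rho)w(\rho)$. The same bound holds for $\varepsilon^2$, because $w(\rho)\ge c\rho$. The endpoint $e^-$ is treated symmetrically. □

*Algorithm 3.3* ($\mathcal U$-step).

*Step 0.* Set $X_0=B$ and $k=0$.

*Step 1.* Stop if no coordinate is free. Let $J$ be the least integer such that $\rho:=2^Jt_{k+1}\ge\varepsilon\Lambda_{2k+1}$. For each free coordinate $i$ of $X_k$, compute $\tilde e^\pm(\rho)$, $\tilde e^\pm(2\rho)$ and

$$
\lambda_i=\frac{\tilde e^+(\rho)-\tilde e^-(\rho)}{\tilde e^+(2\rho)-\tilde e^-(2\rho)}.
$$

*Step 2.* Stop if $\lambda_i\le\frac12+\frac1L$ for all free $i$. Otherwise let $i=i_{k+1}$ be the first index violating this inequality.

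*Step 3.* With $\tilde e=(\frac12-\hat s_{k+1})\tilde e^-+(\frac12+\hat s_{k+1})\tilde e^+$, compute

$$
e^*=\tilde e(\rho)-\big(\tilde e(2\rho)-\tilde e(\rho)\big)\sum_{j=1}^J\lambda_i^{\,j}. \tag{3.5}
$$

*Step 4.* Set $X_{k+1}=\{x\in X_k\mid x_i=e^*\}$, increase $k$ by one, and go to Step 1.

Formula (3.5) is a finite version of Aitken's extrapolation [17]. The offsets $\hat s_j$ allow the accumulated errors to be treated as admissible parameters, as follows.

Given the order $i_1,i_2,\dots$, define a family of slices $X_k(s,t)$ for $|s_j|\le\frac12$ and $t_j>0$. Start from $B$, and at step $j$ fix coordinate $i_j$ at

$$
(\tfrac12-s_j)\,e^-(t_j)+(\tfrac12+s_j)\,e^+(t_j),
$$

using the exact endpoints for the preceding slice. This family is definable and independent of $\varepsilon$ and $\beta$. There are only finitely many orders. Lemma 3.1 therefore applies, with uniform constants, to the endpoints and widths of these slices.

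**Lemma 3.4.** *At every stage of Algorithm 3.3, $X_k=X_k(s,t)$ for an admissible $(s,t)$, and*

$$
\min\nolimits_{X_k}f\le\bar f+t_1+\dots+t_k .
$$

*The width in each free coordinate $i$ has an exponent $a\in[0,1]$ on $\Omega_k$. Moreover, $\lambda_i\le\frac12+\frac1L$ if and only if $a=1$.*

*Proof.* The bound on the minimum follows from the first assertion. We assume that assertion at a stage $k<n$, prove the statements on widths, and then prove it at stage $k+1$.

We have $w(\rho)\le w(2\rho)\le2w(\rho)$, and the exponents form a finite set. So Lemma 3.1(iii) gives $0\le a\le1$, and $a<1$ implies $a\le1-c$.

Put $\nu=\Lambda_{2n+2}/\Lambda_{2k+1}$. By (3.2), we have $\Delta/\rho\le\nu$, $\Lambda_{2k}^{-c}\le\nu$ and $L\nu\to0$. Lemmas 3.1 and 3.2 give $\lambda_i=2^{-a}+O(\nu)$, which proves the last assertion.

Suppose now that $a<1$ and that Step 3 is executed. Put $e=e^-+(\frac12+\hat s_{k+1})w$. The definable function $(e^-(r)-e^-(0))/w(r)$ takes values in $[-1,0]$. By Lemma 3.1(ii) and (iii), there is a number $A$ with $|A|\le2$ such that

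$$
e(r)=e^-(0)+A\,w(\rho)(r/\rho)^a+O(\nu)\,w(\rho)\qquad(t_{k+1}\le r\le2\rho).
$$

If the error terms were absent, (3.5) would return $e(t_{k+1})$, because

$$
(2^a-1)\sum_{j=1}^J2^{-aj}=1-2^{-aJ}.
$$

Since $J=O(L)$, the errors change the result by $O(L^2\nu)w(\rho)$. Therefore

$$
\frac{|e^*-e(t_{k+1})|}{w(t_{k+1})}\le CL^2\nu\,(\Lambda_{2k+1}\Lambda_{2k+2})^a\le CL^2\Lambda_{2k+2}^2\,\Lambda_{2k+1}^{a-1}\le\frac1L .
$$

So $e^*$ corresponds to a parameter $s_{k+1}$ with $|s_{k+1}-\hat s_{k+1}|\le1/L\le\hat s_{k+1}/2$. This parameter is admissible. □

**Theorem 3.5.** *Let Algorithm 3.3 stop at $X_k$, and let $E$ be the subspace spanned by its free coordinates. Then $P$ maps $E$ isomorphically onto $\mathcal V$. Let $x^*$ be the point of $X_k+E$ with $P(x^*-\bar x)=0$. For $x\in x^*+E$,*

$$
f(x)\ge\bar f+\sigma_F(x-x^*),
$$

*and*

$$
f(x)\le\bar f+\sigma_F(x-x^*)+Ct_n\qquad\text{if }\|x-x^*\|\le\varepsilon\Lambda_{2n+1}. \tag{3.6}
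$$

*Proof.* Write $S_l(\rho)$ for the level sets of $X_l$.

*Part 1: slicing cannot increase an exponent.* Fix a free coordinate $i$ of $X_k$. For $0\le l\le k$ put

$$
W_l(\rho)=\max\{x_i-y_i\mid x,y\in S_l(\rho),\ x-y\in E\}.
$$

This is a definable function of $s_1,\dots,s_l,t_1,\dots,t_l,\rho$. It is nonnegative and concave in $\rho$, and positive on $\Omega_l$. Let $M_l$ be its monomial and $a_l$ its exponent there. Since $W_k$ is the width in coordinate $i$, Lemma 3.4 gives $a_k=1$.

Let $l\ge1$. From $S_l(\varepsilon)\subset S_{l-1}(2\varepsilon)$ we get $W_l(\varepsilon)\le2W_{l-1}(\varepsilon)$.

Conversely, let $x,y$ attain $W_{l-1}(t_l)$. They agree in coordinate $i_l$. The value at which that coordinate is fixed lies in the middle half of its range on $S_{l-1}(t_l)$. So there is $u\in S_{l-1}(t_l)$ such that $(x+3u)/4$ and $(y+3u)/4$ lie in $X_l$, and hence in $S_l(\varepsilon)$. Thus $W_l(\varepsilon)\ge W_{l-1}(t_l)/4$. By concavity,

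$$
\frac1{4\Lambda_{2l}}\le\frac{W_l(\varepsilon)}{W_{l-1}(\varepsilon)}\le2 .
$$

Write $M_l/M_{l-1}=s^pt^q\rho^a$ and apply (3.4) at $\rho=\varepsilon$. The two bounds force $a+\sum_jq_j=0$ and $q_1=\dots=q_{l-1}=0$. The upper bound then forces $q_l\ge0$. Hence

$$
a_l-a_{l-1}=a=-q_l\le0 .
$$

It follows that $a_0\ge1$. Now $W_0$ is one of finitely many fixed definable functions of $\rho$ alone, and each of these is asymptotic to a power. Since $\varepsilon$ is small, $W_0(\rho)\le C\rho$ for all small $\rho$.

*Part 2: $P$ is injective on $E$.* By Part 1, the functional $d\mapsto d_i$ is bounded by $C\rho$ on the intersection of $E$ with the symmetric convex body $S_0(\rho)-S_0(\rho)$. By the Hahn–Banach theorem, it extends from $E$ to a functional $g_\rho$ with the same bound on the whole body. The body contains a ball of radius $c\rho$ about $0$, so $g_\rho$ is bounded. Let $g$ be a cluster point as $\rho\downarrow0$.

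Let $x\in S_0(r)$ and $0<\rho\le r$. Then $\bar x+(\rho/r)(x-\bar x)\in S_0(\rho)$, so $|\langle g_\rho,x-\bar x\rangle|\le Cr$. In the limit,

$$
|\langle g,x-\bar x\rangle|\le C(f(x)-\bar f)\qquad(x\in B).
$$

Thus $\pm g/C\in\partial f(\bar x)$, and $g\in\mathcal V$. If $d\in E$ and $Pd=0$, then $d_i=\langle g,d\rangle=0$. This holds for every free $i$, so $d=0$.

*Part 3: slicing preserves the cone.* We prove the following by induction on $l\le k$. For every $v\in\mathcal V$ with $\|v\|\le\varepsilon\Lambda_{2l+1}$, there is $x\in X_l$ with

$$
\|P(x-\bar x)-v\|\le Ct_n,\qquad f(x)\le\bar f+\sigma_F(v)+Ct_n. \tag{3.7}
$$

For $l=0$, consider

$$
\psi(v)=\min\{f(x)-\bar f\mid x\in B,\ P(x-\bar x)=v\}.
$$

This convex function is finite near $0$ in $\mathcal V$, and $\partial\psi(0)=\mathcal V\cap\partial f(\bar x)=F$. Hence

$$
\max_{\|v\|\le r}\big(\psi(v)-\sigma_F(v)\big)=o(r).
$$

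The left side is definable, so it is $O(r^{1+c})$. Since $(\varepsilon\Lambda_1)^{1+c}\le t_n$, (3.7) follows.

For $l\ge1$, put $\tau=\Lambda_{2l+1}/\Lambda_{2l-1}$, and let $x\in X_{l-1}$ satisfy (3.7) for $v/\tau$. Then $x\in S_{l-1}(C\varepsilon\Lambda_{2l-1})$. Let $w$ be the width of $X_{l-1}$ in the coordinate $i=i_l$, let $a\le1-c$ be its exponent, and let $e^*$ be the value at which that coordinate is fixed. By Lemma 3.1(iii) and (3.2),

$$
\tau|x_i-e^*|\le C\tau(\Lambda_{2l-1}\Lambda_{2l})^a\,w(t_l)=o(w(t_l)).
$$

Since $e^*$ lies in the middle half of $[e^-(t_l),e^+(t_l)]$, there is $y\in S_{l-1}(t_l)$ with $\tau x+(1-\tau)y\in X_l$. We have $f(y)\le\bar f+nt_n$, and (2.1) gives $\|P(y-\bar x)\|\le Ct_n$. By convexity, $\tau x+(1-\tau)y$ satisfies (3.7) for $v$.

*Part 4: conclusion.* Suppose that a unit vector $v_0\in\mathcal V$ is orthogonal to $PE$. Then $\langle v_0,x-\bar x\rangle$ is constant on $X_k$. This contradicts (3.7) for $v=\pm\varepsilon v_0$, because $t_n=o(\varepsilon)$. So $P:E\to\mathcal V$ is an isomorphism. Its inverse is uniformly bounded, as there are finitely many possible $E$.

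The lower bound on $f$ is (2.1). For $x$ as in (3.6), let $x'\in X_k$ satisfy (3.7) with $v=P(x-x^*)$. Then $x'-x\in E$ and $\|P(x'-x)\|\le Ct_n$, so $\|x'-x\|\le Ct_n$. Lipschitz continuity gives (3.6). □

### 3.3. Decomposition Algorithm and Cost Analysis

*Algorithm 3.6.* The input consists of $B$, $\varepsilon$ and $\beta$.

*Step 1.* Run Algorithm 3.3. If the final slice $X_k$ is a point, return it.

*Step 2.* By Lemma 3.2(i), find $x_0\in X_k$ with $f(x_0)\le\min_{X_k}f+2\Delta$. Set

$$
\varphi(y)=f(x_0+\varepsilon y)/\varepsilon\quad(y\in E),\qquad D=\Lambda_{2n+1}^{1/2}.
$$

A call to $\varphi$ of tolerance $\delta$ is made by calling $f$ with tolerance $\varepsilon\delta$.

*Step 3.* Run Algorithm 2.5 on $\varphi$ with $\delta=1$, and return $x_0+\varepsilon\hat y$.

**Theorem 3.7.** *For every tame $f$ there are $\beta_0,\varepsilon_0,C>0$ with the following property. Let $\varepsilon<\varepsilon_0$ and $1/\log L\le\beta\le\beta_0$. Then Algorithm 3.6 makes $O(L^2)$ calls of tolerance $\Delta=\varepsilon^{1-\beta^{2n+2}}$, and:*

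(i) *if $m=0$, it makes no other call and returns an $\varepsilon$-minimizer;*

(ii) *if $m\ge1$, it makes exactly $m+1$ other calls, each of tolerance $\varepsilon$, and returns a $C\varepsilon$-minimizer.*

*Proof.* The count of coarse calls follows from Lemma 3.2. By Theorem 3.5, $\dim E=m$. If $m=0$, Lemma 3.4 bounds the error by $nt_n\le\varepsilon$.

Let $m\ge1$, and let $G$ be the orthogonal projection of $F$ onto $E$. The projection $\mathcal V\to E$ is the adjoint of $P|_E$. So $G$ is linearly isomorphic to $F$, and it is one of finitely many bodies. Also $\sigma_G=\sigma_F$ on $E$.

Put $z=(x^*-x_0)/\varepsilon$ and $b=\bar f/\varepsilon$. By (2.1) and (3.2),

$$
\|z\|\le C\Lambda_{2n+2}\le\sqrt D,\qquad Ct_n/\varepsilon\le1/D .
$$

Theorem 3.5 now shows that

$$
\varphi\text{ is a $D$-approximation of }(G,(z,b)). \tag{3.8}
$$

Lemma 2.6 gives $\varphi(\hat y)\le b+C$. □

The choice $\beta=1/\log L$ requires no knowledge of $f$, and $\Delta/\varepsilon$ then grows faster than every power of $L$. With a fixed $\beta\le\beta_0$, part (i) says that an oracle of tolerance $\Delta$ yields accuracy $\Delta^{1+c}$, for some $c>0$ depending on $\beta$ and $n$.

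For a deterministic algorithm $\mathcal A$, let $\operatorname{Cost}(\mathcal A,f,\varepsilon)$ be the supremum of the costs of its runs on $f$ with input $\varepsilon$. We set it to $\infty$ if some run fails to stop at an $\varepsilon$-minimizer.

**Theorem 3.8.** *For every $\gamma>0$ there is a deterministic algorithm $\mathcal A$, with input $B$ and $\varepsilon$ only, such that every tame $f$ satisfies*

$$
\limsup_{\varepsilon\downarrow0}\ \varepsilon^\gamma\operatorname{Cost}(\mathcal A,f,\varepsilon)\le\kappa_\gamma(F).
$$

*Proof.* Run Steps 1 and 2 of Algorithm 3.6 with $\beta=1/\log L$. Any $L^{O(1)}$ coarse calls cost $o(\varepsilon^{-\gamma})$ in total. This settles the case $m=0$, so let $m\ge1$.

*The remaining steps.* Take a $1/L$-net of the unit sphere of $E$ with $O(L^m)$ points. Make coarse calls to $\varphi$ at $0$ and at $Dd$ for each $d$ in the net. By (3.8), the difference of the two values, divided by $D$, is $\sigma_G(d)+o(1/L)$.

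Let $\mathcal G$ consist of the convex bodies in the ball of radius $\sqrt L$ whose support functions match these estimates to within $1/L$. Then $G\in\mathcal G$, and all members of $\mathcal G$ lie within Hausdorff distance $o(1)$ of $G$. Let $\Phi$ be the class of all $D$-approximations of pairs $(G',\theta)$ with $G'\in\mathcal G$. The algorithm knows $\Phi$, and $\varphi\in\Phi$.

Consider the strategies that find a $(1-1/D)$-minimizer of every member of $\Phi$. The algorithm follows one whose worst-case cost is within $1/L$ of the infimum. Since $\inf\varphi\le\bar f/\varepsilon+1/D$, this gives an $\varepsilon$-minimizer of $f$.

It remains to show that the infimum is at most $\kappa_\gamma(G)+o(1)$. To do so we construct a comparison strategy, which may depend on $G$.

*Localization.* Fix a large $T$ and a small $\eta>0$. Run Algorithm 2.5 with tolerance $T$, move the origin to $\hat y$, and subtract $\hat b$. By Lemma 2.6, the parameter now satisfies $\|\theta\|\le R:=CT$. Let $\varphi_\theta$ denote the cone built from $G$. On each fixed ball, $\varphi-\varphi_\theta\to0$ as $\varepsilon\downarrow0$, uniformly over $\Phi$.

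By Definition 2.3 and scaling, some strategy $\mathcal S$ finds a $(1-\eta)$-minimizer of every such cone at cost at most $(1-\eta)^{-\gamma}(\kappa_\gamma(G)+\eta)$.

*Simulating one call.* Suppose that $\mathcal S$ requests $(y,\delta)$. Call $\varphi$ at $y$ with tolerance $(1-\eta)\delta$, and let $\ell$ be the answer. Its value at $y$ is bounded, and $\ell\le\varphi_\theta+o(1)$ on every fixed ball. Hence its slope is within $o(1)$ of $G$.

Round the slope to a sufficiently fine finite net of $G$. Round the value at $y$ to a sufficiently fine finite grid, and lower it by $\eta\delta/2$. The net and the grid depend only on $y,\delta,\eta,R$ and $G$. For small $\varepsilon$, the resulting affine function $\ell'$ satisfies

$$
\ell'(z)\le b,\qquad \ell'(y)\ge\varphi_\theta(y)-\delta .
$$

Since its slope lies in $G$, the first inequality gives $\ell'\le\varphi_\theta$ everywhere. So $\ell'$ is a valid answer for $\varphi_\theta$, drawn from a finite list that does not depend on $\varepsilon$.

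*Simulating the whole run.* Consider the partial runs of $\mathcal S$ that use answers from these lists and are valid for some $\|\theta\|\le R$. They form a finitely branching tree. Validity is a closed condition on $\theta$, so by compactness an infinite branch would be valid for a single $\theta$. This is impossible, because $\mathcal S$ always stops. By König's lemma the tree is finite.

One threshold on $\varepsilon$ therefore serves for all requests, and there are finitely many possible outputs. The output $y$ satisfies $\varphi(y)\le b+1-\eta+o(1)$, so it is a $(1-1/D)$-minimizer. The cost is at most

$$
(m+1)T^{-\gamma}+(1-\eta)^{-2\gamma}(\kappa_\gamma(G)+\eta).
$$

Let $T\to\infty$ and $\eta\to0$, and recall that $\kappa_\gamma(G)=\kappa_\gamma(F)$. □

The last stage of this algorithm is specified by a minimax property. We claim no bound on the arithmetic needed to carry it out.

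No lower bound can hold for one isolated function, since an algorithm may simply return its minimizer. The next theorem gives lower bounds in every neighborhood of every tame function with $m\ge1$.

**Theorem 3.9.** *Let $f$ be tame with critical face $F$ of dimension $m\ge1$, and let $\eta>0$. Let $\mathcal N$ be the class of tame functions $f'$ with critical face $F$ and $\sup|f'-f|\le\eta$. Let $\mathcal A$ be any deterministic algorithm.*

(i) *Some $f'\in\mathcal N$ satisfies $\limsup_{\varepsilon\downarrow0}\varepsilon^\gamma\operatorname{Cost}(\mathcal A,f',\varepsilon)\ge\kappa_\gamma(F)$.*

(ii) *Let $F$ be a polytope, and let $K(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$. Then the following statement fails for some $f'\in\mathcal N$: there is $C$ such that, for all small $\varepsilon$, every run makes at most $m$ calls of tolerance below $\varepsilon K(\varepsilon)$ and stops at a $C\varepsilon$-minimizer.*

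*Proof.* We may assume that $\eta$ is small. For $\theta=(z,b)\in\mathcal V\times R$, let $\varphi_\theta$ be the cone on $\mathcal V$ built from $F$, and put

$$
f_\theta(x)=\max\{f(x)-\eta,\ \bar f+\varphi_\theta(P(x-\bar x))\}.
$$

Let $\theta$ range over a sufficiently small ball about $0$. By (2.1) and (2.2), $|f_\theta-f|\le\eta$, and the minimizers of $f_\theta$ lie inside $B$. Near $\bar x+z$ only the second term is active. So this point is a minimizer with subdifferential $F$, and $f_\theta\in\mathcal N$.

A call to $f_\theta$ can be answered with one call to $\varphi_\theta$ of the same tolerance. Compare the resulting affine function with a supporting affine function of $f-\eta$, and return the one that is larger at the query point. Moreover, if $x$ is an $r$-minimizer of $f_\theta$, then $P(x-\bar x)$ is an $r$-minimizer of $\varphi_\theta$. We may thus regard $\mathcal A$ as an algorithm for the cones.

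(i) Fix $0<\kappa<\kappa_\gamma(F)$ and an integer $j\ge1$. Let $\Theta$ be the set of $\theta$ such that $\operatorname{Cost}(\mathcal A,f_\theta,\varepsilon)\le\kappa\varepsilon^{-\gamma}$ for all $\varepsilon<1/j$. By Baire's theorem, applied with rational $\kappa$, it suffices to show that $\Theta$ is nowhere dense.

Suppose that $\Theta$ is dense in a ball about $\theta_0$. Given $R$, take $\varepsilon$ small, translate by $\theta_0$, and rescale by $1/\varepsilon$. We obtain a strategy of cost at most $\kappa$ that finds a $1$-minimizer of $\varphi_{\theta'}$ for a dense set of $\theta'$ in the ball of radius $R+1$. On these cones it never requests a tolerance below $\kappa^{-1/\gamma}$.

Now let $\|\theta\|\le R$ be arbitrary, and fix $\tau\in(0,1)$. Serve each request of tolerance $\delta$ by calling $\varphi_\theta$ with tolerance $(1-\tau)\delta$ and lowering the answer by $\tau\delta/2$. By (2.2) and induction on the calls, the run is valid for every $\theta'$ of the dense set with

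$$
C_F\|\theta'-\theta\|\le\tau\kappa^{-1/\gamma}/2 .
$$

It therefore stops, at actual cost at most $(1-\tau)^{-\gamma}\kappa$. Letting $\theta'\to\theta$ shows that its output is a $1$-minimizer of $\varphi_\theta$. Hence $\kappa_\gamma(F,R)\le\kappa$ for every $R$, a contradiction.

(ii) By decreasing $K$, we may assume that $\varepsilon K\to0$. Let $\Theta$ be the set of $\theta$ for which the statement holds for $f_\theta$ with $C=j$ and all $\varepsilon<1/j$. Again it suffices to show that $\Theta$ is nowhere dense.

Suppose that $\Theta$ is dense near $\theta_0$, and take $\varepsilon$ small. Let $Q$ be the open ball about $\theta_0$ of radius $\varepsilon K/(2C_F)$. Answer each call of tolerance at least $\varepsilon K$ by a supporting affine function of $\varphi_{\theta_0}$, lowered by $\varepsilon K/2$. These answers are valid on the whole initial ball.

At any other call $(y,\delta)$, we replace $Q$ by a smaller ball in an affine subspace. As a function of $\theta$,

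$$
\varphi_\theta(y)=\max_g\{b-\langle g,z\rangle+\langle g,y\rangle\},
$$

where $g$ ranges over the vertices of $F$. On the affine hull of $Q$, any two of these affine functions either coincide or agree on at most a hyperplane. By comparing volumes, $Q$ contains a ball of the same dimension that misses these hyperplanes and whose radius is a fixed fraction of that of $Q$. One vertex $g$ is maximal throughout this ball.

The new $Q$ is the central section of this ball on which $b-\langle g,z\rangle$ is constant. Its dimension drops by at most one. Answer the call by

$$
b-\langle g,z\rangle+\langle g,\cdot\rangle-\delta/2 .
$$

By (2.2), this answer is valid on a neighborhood of the new $Q$.

After at most $m$ such calls, the run is still valid on an open set containing $Q$, and hence for some member of $\Theta$. So the algorithm makes at most $m$ such calls and stops.

The final $Q$ has dimension at least one and radius at least $c\varepsilon K$. Either it is the initial ball, or $b-\langle g,z\rangle$ is constant on it for some vertex $g$. In both cases it contains two points whose $z$-components are at least $c\varepsilon K$ apart, after decreasing $c$. Arbitrarily near each of them lies a member of $\Theta$ for which the run is valid. The output must therefore be within $O(\varepsilon)$ of both $z$-components. This is impossible as $K\to\infty$. □

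## 4. Illustrative Examples

(i) *Finite maxima.* Let $f=\max_if_i$ with finitely many convex real-analytic $f_i$, and let the solution set be nonempty and inside $B$. Suppose that the active gradients at a minimizer are affinely independent, and let $\alpha_i$ be the multipliers. Then $F$ is the simplex spanned by the gradients with $\alpha_i>0$, and the optimal constant is (1.4). Pieces with zero multiplier contribute nothing, and the Hessians play no role.

For the test function

$$
\mathrm{F2d}(x)=\max\{\tfrac12(x_1^2+x_2^2)-x_2,\ x_2\}
$$

of [2, 3], the multipliers are $(\frac12,\frac12)$ and $\kappa_\gamma=2^{1-\gamma}$. Asymptotically, the whole minimization costs as much as two calls of tolerance $2\varepsilon$.

(ii) *A kink that needs no accurate call.* For $f(x)=\max\{x_1+|x_2|,\ x_1^4+x_2^6\}$, the subdifferential at the minimizer $0$ is the triangle with vertices $(0,0)$ and $(1,\pm1)$. The $\mathcal V$-space of [1] is the whole plane, but $m=0$. An $\varepsilon$-minimizer is found for a vanishing fraction of the price of one call of tolerance $\varepsilon$. The same holds for every tame function that is differentiable at some minimizer.

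(iii) *Lagrangian relaxation.* Let the dual function (1.3) be tame, with $\Xi$ compact and $q,h$ continuous. Then $\partial f(\bar x)$ is the convex hull of the vectors $h(\xi)$ over the inner maximizers $\xi$. If $0$ is an extreme point of this set, one of these maximizers satisfies $h(\xi)=0$, and there is no duality gap. A positive gap therefore implies $\kappa_\gamma(F)>0$.

When the distinct vectors $h(\xi)$ are affinely independent, the numbers $\alpha_i$ in (1.4) are the weights of the convexified primal solution. These weights determine the leading cost and, through (2.4), the optimal distribution of accuracy among the final subproblems.

## References

[1] C. Lemaréchal, F. Oustry, and C. Sagastizábal, "The $\mathcal U$-Lagrangian of a convex function," *Transactions of the American Mathematical Society*, vol. 352, no. 2, pp. 711–729, 2000.

[2] R. Mifflin and C. Sagastizábal, "A $\mathcal{VU}$-algorithm for convex minimization," *Mathematical Programming*, vol. 104, no. 2-3, pp. 583–608, 2005.

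[3] Y. Lu, L.-P. Pang, J. Shen, and X.-J. Liang, "A decomposition algorithm for convex nondifferentiable minimization with errors," *Journal of Applied Mathematics*, vol. 2012, Article ID 215160, 2012.

[4] M. V. Solodov, "On approximations with finite precision in bundle methods for nonsmooth optimization," *Journal of Optimization Theory and Applications*, vol. 119, no. 1, pp. 151–165, 2003.

[5] K. C. Kiwiel, "A proximal bundle method with approximate subgradient linearizations," *SIAM Journal on Optimization*, vol. 16, no. 4, pp. 1007–1023, 2006.

[6] W. de Oliveira and C. Sagastizábal, "Level bundle methods for oracles with on-demand accuracy," *Optimization Methods and Software*, vol. 29, no. 6, pp. 1180–1209, 2014.

[7] P. Kerger, M. Molinaro, H. Jiang, and A. Basu, "A universal transfer theorem for convex optimization algorithms using inexact first-order oracles," in *Proceedings of the 41st International Conference on Machine Learning*, PMLR 235, 2024.

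[8] R. P. Brent, "The complexity of multiple-precision arithmetic," in *The Complexity of Computational Problem Solving*, pp. 126–165, University of Queensland Press, 1976.

[9] L. Plaskota, *Noisy Information and Computational Complexity*, Cambridge University Press, 1996.

[10] G. Van Dessel and F. Glineur, "Optimal inexactness schedules for tunable oracle-based methods," *Optimization Methods and Software*, 2024.

[11] A. Paing and A. Jacot, "Convex optimization is free when accuracy is expensive," arXiv:2609.35418, 2026.

[12] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, no. 2, pp. 497–540, 1996.

[13] V. Charisopoulos and D. Davis, "A superlinearly convergent subgradient method for sharp semismooth problems," arXiv:2201.04611, 2022.

[14] L. van den Dries and P. Speissegger, "O-minimal preparation theorems," in *Model Theory and Applications*, vol. 11 of *Quaderni di Matematica*, pp. 87–116, 2002.

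[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific Journal of Mathematics*, vol. 10, pp. 1257–1261, 1960.

[17] A. C. Aitken, "On Bernoulli's numerical solution of algebraic equations," *Proceedings of the Royal Society of Edinburgh*, vol. 46, pp. 289–305, 1926.
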